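\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumptions}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dH}{\operatorname{d}_H}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title[Control systems that preserve convexity]{Classification of Control Systems That Preserve Convexity, With an Application to the Minimum Time Function}
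\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Methods based on support functions or supporting points construct the minimum time function from convex reachable sets. We determine the autonomous control systems with continuous, convex and compact velocity sets whose reachable sets are convex for every convex target. On an open convex state domain this holds if and only if the support function of the velocity set in each direction is concave on the hyperplanes orthogonal to that direction. On the whole space $\R^n$, $n\ge2$, the only such systems are $\dot x=Ax+\scal{q}{x}x+\lambda x+b$, where the control $(b,\lambda)$ ranges over a fixed convex compact set. For other systems on $\R^n$, the rate at which convexity is lost equals the uniform distance from this class up to a factor of two. On an arbitrary open convex domain, a system with velocity sets of dimension at most $n-2$ preserves convexity exactly when it is a central projection of a linear system with convex mixed constraints. The bound $n-2$ is sharp. For the class on $\R^n$ with $q=0$, we show that the supporting point algorithm of Baier and Le with Heun's method has order two in the time step. For strictly expanding reachable sets and a continuous minimum time function, we also estimate the error of its approximation.
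\end{abstract}

\maketitle

\section{Introduction}

A linear control system with a convex control set maps convex sets to convex sets. Set-valued quadrature and Runge--Kutta methods implemented with support functions rest on this fact \cite{BLem,DV,V}. Baier and Le \cite{BL} used these methods to construct the minimum time function: they compute supporting points of the backward reachable sets of a convex target and interpolate the corresponding times. They point out that an extension is possible only to nonlinear systems with convex reachable sets. They also test their algorithm on one such system,
\begin{equation}\label{eq:BL}
\dot x_1=-x_2+x_1u,\qquad \dot x_2=x_1+x_2u,\qquad u\in[-1,1],
\end{equation}
and leave open both its justification and the extension to a class of nonlinear dynamics. This raises the converse of the classical fact: \emph{which control systems map all convex sets to convex sets?}

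Several conditions for convexity of nonlinear reachable sets are known. It is classical that a differential inclusion with convex graph has convex reachable sets, see \cite{BF}. Other results use curvature of the data to dominate the nonlinearity for short times or small sets. This was done for strongly convex velocity sets in \cite{Pl}, for small $L^2$-balls of controls in \cite{Po}, and for planar systems in \cite{CN}. Rei\ss ig \cite{R} gave a necessary and sufficient condition for the image of a ball under the flow of an ordinary differential equation to be convex, see also \cite{WR}. Convex hulls of nonconvex reachable sets are studied in \cite{LBP}. For injective single-valued maps, the question is answered by the local form of the fundamental theorem of projective geometry \cite{Sh}. We are not aware of a corresponding result for control systems.

In this article we answer the question for $\dot x\in F(x)$, where $F$ is continuous with convex compact values on an open convex set $\Omega\subset\R^n$, $n\ge2$. No smoothness, growth or controllability condition is imposed. There are three main results.

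First, $F$ preserves convexity if and only if, for each direction $l$, the support function of $F(x)$ in direction $l$ is concave in $x$ on the hyperplanes orthogonal to $l$ (Theorem~\ref{thm:crit}).

Second, for $\Omega=\R^n$ the only systems with this property are
\begin{equation}\label{eq:intro}
\dot x=Ax+\scal{q}{x}x+\lambda x+b,\qquad (b,\lambda)\in W,
\end{equation}
with $A$ and $q$ fixed and $W\subset\R^{n+1}$ convex and compact (Theorem~\ref{thm:global}). Linear growth forces $q=0$. The only remaining nonlinearity is then a controlled dilation, which is exactly the one in \eqref{eq:BL}. The theorem is quantitative, with constants independent of $n$.

Third, for arbitrary $\Omega$ and $\dim F(x)\le n-2$, convexity is preserved only by central projections of linear systems with convex mixed state-control constraints (Theorem~\ref{thm:local}). This covers all single-input affine systems with $n\ge3$. The statement fails for velocity sets of dimension $n-1$ and $n$.

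These results concern convexity for \emph{all} convex targets. For a particular target, reachable sets can be convex for other reasons, as in \cite{CN,Pl,R}. Two analogies from other fields should be mentioned. Janson and Tysk \cite{JT} characterized convexity-preserving linear parabolic equations and obtained rigidity for bounded coefficients. A curvature condition imposed only on orthogonal pairs of directions also governs a convexity property in optimal transport \cite{Lo,MTW}.

The article is organized as follows. Section~\ref{sec:prel} fixes the notation and collects three auxiliary facts. Section~\ref{sec:class} contains the criterion and the two classifications. Section~\ref{sec:approx} proves error estimates for the algorithm of \cite{BL} applied to \eqref{eq:intro} with $q=0$. The examples in Section~\ref{sec:ex} illustrate the results and show that their hypotheses are needed. Conclusions are drawn in Section~\ref{sec:concl}.

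\section{Preliminaries}\label{sec:prel}

We write $\mathcal C(\R^n)$ for the nonempty convex compact subsets of $\R^n$, $B_1(0)$ for the closed Euclidean unit ball, $S_{n-1}$ for the unit sphere and $\dH$ for the Hausdorff distance. The support function of $X\in\mathcal C(\R^n)$ is $\delta^*(l,X)=\max_{x\in X}\scal lx$, and a maximizer is called a \emph{supporting point}. The dimension of $X$ is that of its affine hull. The following hypotheses hold throughout.

\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}
\item[(i)] $n\ge2$, and $\Omega\subset\R^n$ is nonempty, open and convex.
\item[(ii)] $F\colon\Omega\to\mathcal C(\R^n)$ is continuous with respect to $\dH$.
\end{enumerate}
\end{assumption}

For $\Sc\subset\Omega$, the \emph{reachable set} $\RR(t,\Sc)$ consists of the end points $y(t)$ of all absolutely continuous $y\colon[0,t]\to\Omega$ with
\begin{equation}\label{eq:incl}
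\dot y(s)\in F(y(s))\ \text{ for a.e. }s,\qquad y(0)\in\Sc .
\end{equation}
As in \cite{BL}, we regard \eqref{eq:incl} as the time-reversed system. Thus
\[
T(x)=\inf\{t\ge0: x\in\RR(t,\Sc)\}
\]
is the \emph{minimum time} needed to reach the target $\Sc$ under $\dot x\in-F(x)$. The support function and the width of the velocity set are denoted by
\[
H(x,l)=\delta^*(l,F(x)),\qquad w(x,l)=H(x,l)+H(x,-l)\ge0 .
\]
For points $x_0,x_1$ and $\alpha\in[0,1]$ we put $x_\alpha=(1-\alpha)x_0+\alpha x_1$.

\begin{definition}
The map $F$ \emph{preserves convexity} if $\RR(t,\Sc)$ is convex (possibly empty) for all $t\ge0$ and all convex compact $\Sc\subset\Omega$. Its \emph{rate of loss of convexity} is
\[
\kappa(F)=\sup_{\Sc}\ \liminf_{t\downarrow0}\ \frac1t\,\dH\big(\RR(t,\Sc),\co\RR(t,\Sc)\big)\in[0,\infty],
\]
where the supremum is taken over all closed line segments $\Sc\subset\Omega$.
\end{definition}

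The next three lemmas are essentially known. We include proofs of the versions that we use.

\begin{lemma}\label{lem:first}
As $t\downarrow0$, we have $\dH(\RR(t,\{x\}),x+tF(x))=o(t)$, uniformly for $x$ in compact subsets of $\Omega$. If $F$ is locally Lipschitz, the error is $O(t^2)$.
\end{lemma}

\begin{proof}
On a compact neighborhood of the given compact set, $F$ is bounded and uniformly continuous. For small $t$, all solutions starting at $x$ therefore satisfy $\dH(F(y(s)),F(x))\le\rho(t)$ on $[0,t]$. Here $\rho(t)\to0$, and $\rho(t)=O(t)$ in the Lipschitz case. Since $F(x)$ is convex, integration gives $y(t)\in x+tF(x)+t\rho(t)B_1(0)$.

Conversely, let $v\in F(x)$. The point of $F(y)$ nearest to $v$ depends continuously on $y$. Peano's theorem thus provides a solution with $\norm{\dot y-v}\le\rho(t)$ on $[0,t]$.
\end{proof}

The second lemma is an infinitesimal version of the fundamental theorem of projective geometry.

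\begin{lemma}\label{lem:proj}
Let $\Omega'\subset\R^n$ be open and convex, let $2\le r\le n$, and write $x'=(x_1,\dots,x_r)$. Let $g\colon\Omega'\to\R^r$ be continuous. Suppose that $\scal{l}{g}$ is affine on $\{x\in\Omega':\scal{l}{x'}=c\}$ for all $l\in\R^r$ and $c\in\R$. Then
\[
g(x)=Ax+a+\scal qx x'
\]
for some $A\in\R^{r\times n}$, $a\in\R^r$ and $q\in\R^n$.
\end{lemma}

\begin{proof}
Mollification preserves the hypothesis on smaller convex sets, and the maps in the conclusion form a finite-dimensional space of polynomials. We may therefore assume that $g$ is smooth.

The vector $Q(\xi)=g''(x)(\xi,\xi)$ is orthogonal to every $l\perp\xi'$, so $\xi_iQ_j(\xi)=\xi_jQ_i(\xi)$ for $i,j\le r$. As $r\ge2$, the polynomial $Q_1$ is divisible by $\xi_1$. Hence $Q(\xi)=2\scal{q(x)}{\xi}\xi'$ with a smooth function $q$. Put $M(\xi,\eta)=\scal{Dq(x)\xi}{\eta}$. The symmetry of $g'''$ gives
\[
2M(\eta,\xi)\xi'=M(\xi,\xi)\eta'+M(\xi,\eta)\xi' .
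\]
If $\xi',\eta'$ are linearly independent, then $M(\xi,\eta)=2M(\eta,\xi)=4M(\xi,\eta)$. Such pairs are dense, so $M=0$. Thus $q$ is constant, and $g(x)-\scal qx x'$ is affine.
\end{proof}

The third lemma goes back to Hyers \cite{Hy} and Albert and Baker \cite{AB}. We use the difference operator $D_yg(x)=g(x+y)-g(x)$.

\begin{lemma}\label{lem:hyers}
Let $g\colon\R^n\to\R$ be continuous. If $D_{y_1}\cdots D_{y_k}g(x)$ is bounded as a function of $(x,y_1,\dots,y_k)$ for some $k\ge1$, then $g$ is the sum of a polynomial and a bounded function.
\end{lemma}

\begin{proof}
The case $k=1$ is clear. For $k\ge2$, let $M(y_1,\dots,y_{k-1})=D_{y_1}\cdots D_{y_{k-1}}g(0)$. Since $D_{y+z}=D_y+D_z+D_yD_z$, this symmetric function is additive in each variable up to a bounded error. Hence $2^{-j}M(2^jy_1,y_2,\dots,y_{k-1})$ converges uniformly to a continuous multilinear form $\widetilde M$, and $M-\widetilde M$ is bounded. In particular, $\widetilde M$ is symmetric. Moreover, $D_{y_1}\cdots D_{y_{k-1}}g(x)$ differs from $M(y_1,\dots,y_{k-1})$ by a difference of order $k$. Therefore $g(x)-\widetilde M(x,\dots,x)/(k-1)!$ has bounded differences of order $k-1$, and induction applies.
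\end{proof}

\section{Characterization of the systems that preserve convexity}\label{sec:class}

\subsection{A criterion in terms of support functions}

If the graph of $F$ is convex, a convex combination of two solutions with fixed weights is again a solution. The criterion below says that in general one only has to let the weights vary in time.

\begin{theorem}\label{thm:crit}
Under Assumptions~\ref{ass}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $F$ preserves convexity.
\item[(b)] $\kappa(F)=0$.
\item[(c)] For all $l\in S_{n-1}$ and $c\in\R$, the function $H(\cdot,l)$ is concave on the set $\{x\in\Omega:\scal lx=c\}$.
\item[(d)] For all $x_0,x_1\in\Omega$ and $\alpha\in[0,1]$,
\[
(1-\alpha)F(x_0)+\alpha F(x_1)\subset F(x_\alpha)+\R(x_1-x_0).
\]
\end{enumerate}
If $\Omega=\R^n$, they are also equivalent to:
\begin{enumerate}
\item[(e)] There is $t_f>0$ such that $\RR(t,\Sc)$ is convex for all closed balls $\Sc$ and all $t\le t_f$.
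\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and also (e) when $\Omega=\R^n$.

(b)$\Rightarrow$(c): We prove more generally that
\begin{equation}\label{eq:defect}
(1-\alpha)H(x_0,l)+\alpha H(x_1,l)\le H(x_\alpha,l)+\kappa(F)
\end{equation}
for every unit vector $l\perp x_1-x_0$. Let $\Sc=[x_0,x_1]$ and $E_t=\bigcup_{x\in\Sc}(x+tF(x))$. Choose supporting points $v_i$ of $F(x_i)$ in direction $l$, $i=0,1$. Then $x_\alpha+tv_\alpha\in\co E_t$. Let $z_t+tu_t$, with $z_t\in\Sc$ and $u_t\in F(z_t)$, be a nearest point of $E_t$. Its distance from $x_\alpha+tv_\alpha$ is $O(t)$, so $z_t\to x_\alpha$. Since $l\perp x_\alpha-z_t$, Lemma~\ref{lem:first} yields
\begin{align*}
t\big(\scal{l}{v_\alpha}-H(z_t,l)\big)&\le\norm{x_\alpha+tv_\alpha-z_t-tu_t}\\
&\le\dH\big(\RR(t,\Sc),\co\RR(t,\Sc)\big)+o(t).
\end{align*}
Dividing by $t$ and taking the lower limit gives \eqref{eq:defect}.

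(c)$\Rightarrow$(d): The right-hand side in (d) is closed and convex. Its support function is $H(x_\alpha,l)$ for $l\perp x_1-x_0$, and $+\infty$ otherwise.

(d)$\Rightarrow$(a): Let $y_0,y_1$ solve \eqref{eq:incl} on $[0,t]$, let $d=y_1-y_0$, and let $\bar\alpha\in[0,1]$. We must reach $y_0(t)+\bar\alpha d(t)$, and may assume $d(t)\ne0$. Let $s_*$ be the last zero of $d$, or $s_*=0$ if there is none. For a.e.\ $s\in(s_*,t]$ and $\alpha\in[0,1]$, put
\[
\Lambda(s,\alpha)=\big\{k\in\R:\ \dot y_0(s)+\alpha\dot d(s)+k\,d(s)\in F\big(y_0(s)+\alpha d(s)\big)\big\}.
\]
Put $\Lambda(s,\alpha)=\{0\}$ for $\alpha\notin[0,1]$. By (d), these sets are nonempty compact intervals. They are bounded by $2M/\norm{d(s)}$, where $M$ bounds $F$ on the compact union of the segments $[y_0(s),y_1(s)]$. The map $\Lambda$ is measurable in $s$. It has closed graph in $\alpha$, because $F$ is continuous and $0\in\Lambda(s,0)\cap\Lambda(s,1)$.

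A differential inclusion with a bounded right-hand side that has nonempty convex compact values, is measurable in time and is upper semicontinuous in the state has a solution for every initial value \cite[Theorem~5.2]{De}. Applying this backward on successive compact intervals, we obtain a solution of
\[
\dot\alpha\in\Lambda(s,\alpha),\qquad\alpha(t)=\bar\alpha,
\]
on $(s_*,t]$. It stays in $[0,1]$, since its derivative vanishes outside this interval. Then $y=y_0+\alpha d$ satisfies $\dot y\in F(y)$. It is Lipschitz and extends to $s_*$ with $y(s_*)\in[y_0(s_*),y_1(s_*)]$. If $s_*=0$, this point lies in $\Sc$. Otherwise it equals $y_0(s_*)$, and we continue backward along $y_0$.

(e)$\Rightarrow$(c): Let $\scal{l}{x_0}=\scal{l}{x_1}=c$ and choose $v_i$ as above. For each $t>0$, some ball $\Sc_t\subset\{\scal l\cdot\le c\}$ contains both points $x_i-t^2l$. By Lemma~\ref{lem:first} and (e), the set $\RR(t,\Sc_t)$ contains a point $z_t=x_\alpha+tv_\alpha+o(t)$. By Lemma~\ref{lem:first} for $-F$, the corresponding solution starts within $o(t)$ of $z_t-tF(z_t)$. Hence $\scal{l}{z_t}\le c+tH(z_t,l)+o(t)$, which gives $\scal{l}{v_\alpha}\le H(x_\alpha,l)$.
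\end{proof}

\begin{remark}
Condition (c) is unchanged when $F$ is replaced by $-F$. Thus the forward reachable sets of all convex sets are convex if and only if the backward ones are.
\end{remark}

\subsection{Systems on the whole space}

Let $\mathcal N$ be the class of all maps
\begin{equation}\label{eq:normal}
G(x)=Ax+\scal qx x+\{b+\lambda x:(b,\lambda)\in W\}
\end{equation}
with $A\in\R^{n\times n}$, $q\in\R^n$ and $W\in\mathcal C(\R^{n+1})$. For $\Omega=\R^n$, we measure the distance of $F$ from this class by
\[
\varepsilon(F)=\inf\big\{\varepsilon\ge0:\ \exists\,G\in\mathcal N\ \ \forall x\in\R^n:\ F(x)\subset G(x)\subset F(x)+\varepsilon B_1(0)\big\},
\]
where $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{ass} hold with $\Omega=\R^n$. Then $F$ preserves convexity if and only if $F\in\mathcal N$. More generally,
\begin{equation}\label{eq:stab}
\kappa(F)\le\varepsilon(F)\le2\kappa(F).
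\end{equation}
\end{theorem}

\begin{proof}
On the hyperplane $\scal lx=c$, the support function of \eqref{eq:normal} in direction $l$ equals
\[
\scal{l}{Ax}+c\scal qx+\delta^*((l,c),W).
\]
It is affine there, so every $G\in\mathcal N$ preserves convexity. If $F\subset G\subset F+\varepsilon B_1(0)$ and $\RR_G$ denotes the reachable set of $G$, then Lemma~\ref{lem:first} gives
\[
\co\RR(t,\Sc)\subset\RR_G(t,\Sc)\subset\RR(t,\Sc)+(\varepsilon t+o(t))B_1(0)
\]
for every convex compact $\Sc$. Thus $\kappa(F)\le\varepsilon(F)$.

Now let $\kappa=\kappa(F)<\infty$. We construct $G\in\mathcal N$ with $F\subset G\subset F+2\kappa B_1(0)$. This proves \eqref{eq:stab}, and for $\kappa=0$ it proves $F\in\mathcal N$.

We use twice the following observation. Suppose that $\varphi$ is bounded below on a hyperplane and satisfies $(1-\alpha)\varphi(x_0)+\alpha\varphi(x_1)\le\varphi(x_\alpha)+\eta$ there. Then its oscillation is at most $\eta$. Indeed, for given $x_0$ and $x$, take $x_1=x_0+(x-x_0)/\alpha$ and let $\alpha\downarrow0$.

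\smallskip
\emph{Step 1: the sets $F(x)$ are uniformly close to segments.}
Let $l\in S_{n-1}$. By \eqref{eq:defect} for $\pm l$ and the observation, $w(\cdot,l)$ has oscillation at most $2\kappa$ on each hyperplane orthogonal to $l$. In particular,
\[
w(x,l)\le C_0:=\diam F(0)+2\kappa\qquad\text{if }l\perp x .
\]
The orthogonal projection of $F(x)$ onto $x^\perp$ therefore has diameter at most $C_0$. Hence $F(x)$ is within Hausdorff distance $C_0$ of a possibly degenerate segment. If $\mu(x)$ is its midpoint, the odd part $H^{\rm o}(x,l)=\frac12(H(x,l)-H(x,-l))$ differs from $\scal{l}{\mu(x)}$ by at most $C_0$. Consequently, the continuous vector field $g(x)=\sum_iH^{\rm o}(x,e_i)e_i$ satisfies
\begin{equation}\label{eq:odd}
|H^{\rm o}(x,l)-\scal{l}{g(x)}|\le(1+\sqrt n)\,C_0\qquad(x\in\R^n,\ l\in S_{n-1}).
\end{equation}

For $a\perp l$, \eqref{eq:defect} gives $D_a^2H(\cdot,\pm l)\le2\kappa$. The sum of these two differences is $D_a^2w(\cdot,l)\ge-4\kappa$. Hence $|D_a^2H^{\rm o}(\cdot,l)|\le6\kappa$. Using \eqref{eq:odd} and the identity
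\[
D_aD_b\varphi(x)=D^2_{(a+b)/2}\varphi(x)-D^2_{(b-a)/2}\varphi(x+a),
\]
we obtain a constant $C_1$ such that
\begin{equation}\label{eq:two}
|D_aD_b\scal lg(x)|\le C_1\norm l\qquad\text{for all }x,l\in\R^n\text{ and }a,b\perp l .
\end{equation}

\emph{Step 2: the drift.}
Fix $l\ne0$ and write $l=l_1+l_2$, with neither summand parallel to $l$. Then $l^\perp+l_1^\perp=l^\perp+l_2^\perp=\R^n$. Given $y_1,\dots,y_6$, decompose $y_i=a_i+b_i$ with
\[
a_i\perp l\ \text{ for all }i,\qquad b_1,b_2,b_3\perp l_1,\qquad b_4,b_5,b_6\perp l_2 .
\]
The operator $D_{y_i}$ is the sum of $D_{a_i}$ and a translate of $D_{b_i}$. Expand $D_{y_1}\cdots D_{y_6}\scal lg$ accordingly into $64$ terms. A term with at least two factors $D_{a_i}$ is bounded by \eqref{eq:two}. Every other term contains two differences orthogonal to $l_1$ and two orthogonal to $l_2$. It is bounded by \eqref{eq:two} as well, since $\scal lg=\scal{l_1}g+\scal{l_2}g$. These bounds do not depend on $x$ or the $y_i$.

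By Lemma~\ref{lem:hyers}, there is a polynomial vector field $f$ such that $g-f$ is bounded. By \eqref{eq:two}, the polynomial $(x,a)\mapsto D_a^2\scal lf(x)$ is bounded on $\R^n\times l^\perp$. It vanishes for $a=0$, hence identically. Thus $\scal lf$ is affine on the hyperplanes orthogonal to $l$, and Lemma~\ref{lem:proj} with $r=n$ gives
\[
f(x)=Ax+a_0+\scal qx x .
\]

\emph{Step 3: removal of the drift.}
Let $\widetilde F(x)=F(x)-f(x)$, with support function $\widetilde H$. Inequality \eqref{eq:defect} remains valid for $\widetilde H$. By \eqref{eq:odd}, the function
\[
\widetilde H(x,l)=\tfrac12w(x,l)+H^{\rm o}(x,l)-\scal{l}{f(x)}
\]
is bounded below in $x$. The observation now gives
\begin{equation}\label{eq:osc}
|\widetilde H(x,l)-\widetilde H(z,l)|\le\kappa\norm l\qquad\text{whenever }l\perp x-z .
\end{equation}
Note that $C_0$ and $C_1$ no longer appear.

\smallskip
\emph{Step 4: the control set.}
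Define
\[
W=\{(b,\lambda):\ b+\lambda x\in\widetilde F(x)+2\kappa B_1(0)\ \text{ for all }x\in\R^n\}.
\]
This set is closed and convex. It is bounded, as one sees by taking $x=0$ and $x=e_1$. It remains to show that every $v\in\widetilde F(x_0)$, $x_0\in\R^n$, equals $b+\lambda x_0$ for some $(b,\lambda)\in W$. With
\[
\Theta(x,l)=\widetilde H(x,l)+2\kappa\norm l-\scal lv,
\]
this means that we must find $\lambda$ such that
\begin{equation}\label{eq:HB}
\lambda\scal{l}{x-x_0}\le\Theta(x,l)\qquad\text{for all }x,l\in\R^n.
\end{equation}

We argue as in the extension step of the Hahn--Banach theorem. If $\scal{l}{x-x_0}=0$, then \eqref{eq:HB} follows from \eqref{eq:osc}. By homogeneity in $l$, a suitable $\lambda$ therefore exists provided that
\begin{equation}\label{eq:pair}
\Theta(x_1,l_1)+\Theta(x_2,l_2)\ge0\quad\text{whenever}\quad\scal{l_1}{x_1-x_0}=1,\ \ \scal{l_2}{x_2-x_0}=-1 .
\end{equation}
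By continuity and $n\ge2$, it suffices to treat linearly independent $l_1,l_2$. Then there is $z$ with $\scal{l_i}{z}=\scal{l_i}{x_i}$ for $i=1,2$, and consequently $l_1+l_2\perp z-x_0$. Three applications of \eqref{eq:osc} and the sublinearity of $\widetilde H(z,\cdot)$ give
\begin{align*}
\scal{l_1+l_2}{v}&\le\widetilde H(x_0,l_1+l_2)\le\widetilde H(z,l_1)+\widetilde H(z,l_2)+\kappa\norm{l_1+l_2}\\
&\le\widetilde H(x_1,l_1)+\widetilde H(x_2,l_2)+2\kappa(\norm{l_1}+\norm{l_2}).
\end{align*}
This is \eqref{eq:pair}. Hence $G(x)=f(x)+\{b+\lambda x:(b,\lambda)\in W\}$ satisfies the required inclusions. Absorbing $a_0$ into $W$ shows that $G\in\mathcal N$.
\end{proof}

In \cite{BL}, convexity of the reachable sets up to time $t$,
\[
\RR_\le(t,\Sc)=\bigcup_{0\le s\le t}\RR(s,\Sc),
\]
is also considered. Requiring it for all targets removes the drift.

\begin{corollary}
Let Assumptions~\ref{ass} hold with $\Omega=\R^n$. The sets $\RR_\le(t,\Sc)$ are convex for all $t\ge0$ and all $\Sc\in\mathcal C(\R^n)$ if and only if there is $W\in\mathcal C(\R^{n+1})$ with
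\[
\co(F(x)\cup\{0\})=\{b+\lambda x:(b,\lambda)\in W\}\qquad\text{for all }x.
\]
\end{corollary}

\begin{proof}
Let $F_0(x)=\co(F(x)\cup\{0\})=[0,1]F(x)$. By a reparametrization of time, $\RR_\le(t,\Sc)$ is the reachable set of $F_0$ at time $t$. By Theorem~\ref{thm:global}, the convexity in question is equivalent to $F_0$ having the form \eqref{eq:normal}.

In that case, $0\in F_0(x)$ implies that $\scal{l}{Ax}+c\scal qx$ is bounded on each hyperplane $\scal lx=c$. Hence $\scal{l}{Ad}+c\scal qd=0$ for all $l\neq0$, $d\perp l$ and $c\in\R$. It follows that $q=0$ and that every nonzero vector is an eigenvector of $A$. So $A$ is a multiple of the identity and can be absorbed into $W$.
\end{proof}

\subsection{Systems with at least two unactuated directions}

On a proper subdomain, the width need not be constant on hyperplanes. Its zeros, however, still propagate. Let $L(x)=\spn(F(x)-F(x))$ be the space of actuated directions.

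\begin{lemma}\label{lem:flat}
If $F$ preserves convexity, then $L(y)\subset L(x)+\R(y-x)$ for all $x,y\in\Omega$.
\end{lemma}

\begin{proof}
Let $l\neq0$ be orthogonal to $L(x)$ and to $y-x$. The function $w(\cdot,l)$ is nonnegative and concave on the relatively open set $\Omega\cap(x+l^\perp)$, and it vanishes at $x$. It therefore vanishes on the whole set. In particular $l\perp L(y)$.
\end{proof}

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{ass} hold, and suppose that
\[
m:=\max_{x\in\Omega}\dim F(x)\le n-2 .
\]
Then $F$ preserves convexity if and only if
\begin{equation}\label{eq:local}
F(x)=\big\{Ax+a+Bu+(\scal qx+\scal ru)\,x:\ (x,u)\in\mathcal K\big\}\qquad(x\in\Omega)
\end{equation}
for some $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $a,q\in\R^n$, $r\in\R^m$ and a convex set $\mathcal K\subset\Omega\times\R^m$.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:local} holds. On the hyperplane $\scal lx=c$, the value $H(x,l)$ is the maximum over $u$ of an affine function of $(x,u)\in\mathcal K$. It is concave in $x$, so Theorem~\ref{thm:crit} applies.

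Conversely, let $F$ preserve convexity. We pass to homogeneous coordinates on the open convex cone $\widehat\Omega=\{s(x,1):s>0,\ x\in\Omega\}$. Let $f(x)$ be the element of least norm of $F(x)$, which is continuous in $x$. For $X=s(x,1)$, put
\[
\widehat F(X)=s\,(F(x)\times\{0\})+\R X,\qquad\widehat f(X)=s\,(f(x),0),
\]
and $E(X)=(L(x)\times\{0\})+\R X$. Theorem~\ref{thm:crit}(d) and Lemma~\ref{lem:flat} give, for $X,Y\in\widehat\Omega$,
\begin{gather}
\widehat F(X)+\widehat F(Y)\subset\widehat F(X+Y)+\spn\{X,Y\},\label{eq:hom}\\
E(Y)\subset E(X)+\R Y.\label{eq:E}
\end{gather}

\emph{Step 1: a common space of control directions.}
The set where $\dim E=m+1$ is nonempty and open. Choose $X_1,X_2$ in it with $X_2\notin E(X_1)$. By \eqref{eq:E}, the space $Z=E(X_1)+E(X_2)$ has dimension $m+2\le n$. Hence $E_0=E(X_1)\cap E(X_2)$ has dimension $m$. For $Y\in\widehat\Omega\setminus Z$, \eqref{eq:E} gives
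\[
E(Y)\subset(E(X_1)+\R Y)\cap(E(X_2)+\R Y)=E_0+\R Y .
\]
Since $Z$ is a proper subspace of $\R^{n+1}$, such $Y$ are dense. By continuity,
\begin{equation}\label{eq:axis}
\widehat F(X)\subset\widehat f(X)+E_0+\R X\qquad\text{for all }X\in\widehat\Omega_0:=\widehat\Omega\setminus E_0 .
\end{equation}
The set $\widehat\Omega_0$ is connected, because $E_0$ has codimension at least three.

\smallskip
\emph{Step 2: linearity in the unactuated directions.}
We claim that there is a linear map $M\colon\R^{n+1}\to\R^{n+1}$ such that
\begin{equation}\label{eq:M}
\widehat f(X)-MX\in E_0+\R X\qquad\text{for all }X\in\widehat\Omega_0 .
\end{equation}
Given $X_0\in\widehat\Omega_0$, choose linear coordinates $(\xi,\tau,\zeta)\in\R^{n-m}\times\R\times\R^m$ such that $E_0=\{\xi=0,\ \tau=0\}$ and $\tau(X_0)>0$. On the convex slice $\widehat\Omega\cap\{\tau=1\}$, define
\[
g(\xi,\zeta)=\widehat f_\xi-\widehat f_\tau\,\xi ,
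\]
where the subscripts denote components. The functional $P=\scal l\xi-c\tau$ vanishes on $E_0$. By \eqref{eq:hom} and \eqref{eq:axis}, the positively homogeneous function $P\circ\widehat f$ is additive on $\widehat\Omega\cap\{\tau>0,\ P=0\}$. On the part of the slice where $\scal l\xi=c$, it equals $\scal lg$. Thus $\scal lg$ is affine there.

Since $n-m\ge2$, Lemma~\ref{lem:proj} gives
\[
g(\xi,\zeta)=A_0(\xi,\zeta)+a_0+\scal{q_0}{(\xi,\zeta)}\,\xi .
\]
Hence \eqref{eq:M} holds on $\widehat\Omega\cap\{\tau>0\}$ with
\[
M(\xi,\tau,\zeta)=\big(A_0(\xi,\zeta)+\tau a_0,\ -\scal{q_0}{(\xi,\zeta)},\ 0\big).
\]

If two linear maps $M,M'$ satisfy \eqref{eq:M} on a common nonempty open set, then $(M-M')X$ and $X$ are linearly dependent modulo $E_0$ on that set. This is a polynomial condition on $X$, so it holds everywhere. Thus $M$ and $M'$ satisfy \eqref{eq:M} at the same points of $\widehat\Omega_0$. The claim follows by connectedness.

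\smallskip
\emph{Step 3: convexity of the constraint.}
By \eqref{eq:axis} and \eqref{eq:M}, for each $X\in\widehat\Omega_0$ there is a unique set $V(X)\subset E_0$ with
\[
\widehat F(X)=MX+V(X)+\R X .
\]
It is obtained by projecting $\widehat F(X)-MX$ onto $E_0$ along $X$. Therefore $V$ is continuous and positively homogeneous, with nonempty convex compact values. If $X,Y$ are linearly independent modulo $E_0$, then \eqref{eq:hom} gives
\[
V(X)+V(Y)\subset V(X+Y).
\]
Such pairs are dense. Hence the closure $\mathcal G$ of the graph of $V$ in $\widehat\Omega\times E_0$ is a convex cone. Its fibre over $X\in\widehat\Omega_0$ is $V(X)$, and we denote its remaining fibres by $V(X)$ too.

These fibres are locally bounded. Indeed, let $X_0\in\widehat\Omega\cap E_0$ and fix $Y\in\widehat\Omega_0$. Then $V(X)+V(Y)\subset V(X+Y)$, and the right-hand side is bounded for $X$ near $X_0$, since $X_0+Y\in\widehat\Omega_0$.

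Finally, in the original coordinates the map $\Pi_x(b,\beta)=b-\beta x$ has kernel $\R(x,1)$ and sends $\widehat F(x,1)$ onto $F(x)$. Thus
\[
F(x)=\Pi_x\big(M(x,1)+V(x,1)\big)
\]
whenever $(x,1)\notin E_0$. By continuity of $F$ and local boundedness of $V$, the equality extends to all $x\in\Omega$. Identify $E_0$ with $\R^m$ and let $\mathcal K=\{(x,u):((x,1),u)\in\mathcal G\}$. Writing out the last formula gives \eqref{eq:local}.
\end{proof}

\begin{remark}
System \eqref{eq:local} is the image, under the central projection $x=y/s$, of the linear system
\[
\dot y=Ay+sa+Bv,\qquad\dot s=-\scal qy-\scal rv,
\]
with the convex constraint $s>0$, $(y,v)\in s\mathcal K$. In the situation of Theorem~\ref{thm:local}, convexity therefore always comes from linear dynamics in one more dimension.
\end{remark}

\section{Approximation of the minimum time function}\label{sec:approx}

\subsection{The range of methods based on convex sets}

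Suppose that $F$ violates Theorem~\ref{thm:crit}(c), and let $0<\gamma<\kappa(F)/2$. For a bounded set $R$ and a convex set $X$, we have $\dH(R,\co R)\le2\dH(R,X)$. Hence there is a segment $\Sc$ such that, for all small $t>0$,
\[
\dH(X,\RR(t,\Sc))\ge\gamma t\qquad\text{for every }X\in\mathcal C(\R^n).
\]
No method that returns convex sets can converge for this target. By Theorem~\ref{thm:global}, the only systems of linear growth on $\R^n$ for which such a method can converge for all convex targets are therefore
\begin{equation}\label{eq:sys}
\dot y=f(y,u):=Ay+\lambda y+b,\qquad u=(b,\lambda)\in W\in\mathcal C(\R^{n+1}).
\end{equation}

We now show that the algorithm of \cite{BL} converges for all of them. Fix $\Sc\in\mathcal C(\R^n)$ and $t_f>0$, and write $\RR(t)=\RR(t,\Sc)$. These sets are convex and compact. As in the linear case, their support functions can be computed one direction at a time. The quadrature is replaced by a scalar differential equation.

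\begin{proposition}\label{prop:scalar}
Consider \eqref{eq:sys}. Let $t>0$, $l\in\R^n$ and $l(s)=e^{(t-s)A^\top}l$. Then $\delta^*(l,\RR(t))=c(t)$, where
\begin{equation}\label{eq:scalar}
\dot c(s)=\delta^*\big((l(s),c(s)),W\big),\qquad c(0)=\delta^*(l(0),\Sc).
\end{equation}
\end{proposition}

\begin{proof}
The right-hand side of \eqref{eq:scalar} is Lipschitz in $c$. Along a solution of \eqref{eq:sys}, the function $z(s)=\scal{l(s)}{y(s)}$ satisfies
\begin{equation}\label{eq:z}
\dot z=\scal{l(s)}{b}+\lambda z\le\delta^*\big((l(s),z),W\big).
\end{equation}
Scalar comparison gives $z\le c$. Equality holds if $y(0)$ is a supporting point of $\Sc$ in direction $l(0)$ and $u(s)$ is a measurably chosen supporting point of $W$ in direction $(l(s),c(s))$.
\end{proof}

\subsection{Error estimate of the reachable set approximation}

Let $t_i=it_f/K$ for $i=0,\dots,K$, and let $h=t_f/(KN)\le1$. Choose finite sets $S^\Delta\subset S_{n-1}$ and $W_\Delta\subset W$ with
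\[
\dH(S^\Delta,S_{n-1})\le\Delta,\qquad\dH(\co W_\Delta,W)\le\Delta .
\]
Let $\Phi_h(y,u)$ be one step of Euler's method ($p=1$) or of Heun's method ($p=2$) with the constant control $u$, that is,
\[
y+hf(y,u)\qquad\text{or}\qquad y+\tfrac h2\big(f(y,u)+f(y+hf(y,u),u)\big).
\]
With these steps, the algorithm of \cite[Section~3.2]{BL} reads as follows.

\begin{algorithm}\label{alg}\mbox{}
\begin{enumerate}
\item[1.] Let $Y_0$ consist of one supporting point of $\Sc$ for each $l\in S^\Delta$.
\item[2.] Given $Y_i$, let $\widetilde Y_{i+1}$ be the set of points obtained from $Y_i$ by $N$ steps of $\Phi_h$ with controls in $W_\Delta$.
\item[3.] Let $Y_{i+1}$ consist of one supporting point of $\co\widetilde Y_{i+1}$ for each $l\in S^\Delta$. Repeat steps 2 and 3 for $i=0,\dots,K-1$.
\item[4.] Set $\RR_{h\Delta}(t_i)=\co Y_i$. Choose a triangulation with vertices in $\bigcup_iY_i$, and give each vertex the value $t_i$ of a set $Y_i$ containing it. Let $T_{h\Delta}$ be the piecewise linear interpolant.
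\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:conv}
For system \eqref{eq:sys}, there is a constant $C$, depending only on $A$, $W$, $\Sc$ and $t_f$, such that
\begin{equation}\label{eq:err}
\dH(\RR_{h\Delta}(t_i),\RR(t_i))\le\eta:=C(h^p+K\Delta),\qquad i=0,\dots,K .
\end{equation}
\end{theorem}

\begin{proof}
Put $\Psi(X)=\co\bigcup_{u\in W_\Delta}\Phi_h(X,u)$. Each map $\Phi_h(\cdot,u)$ is affine. Hence $\Psi(X)=\Psi(\co X)$, and $\Psi$ has Lipschitz constant $1+Ch$ with respect to $\dH$. All sets in the algorithm are uniformly bounded. Replacing a convex set $X$ by the convex hull of supporting points in the directions $S^\Delta$ causes an error of at most $\Delta\diam X$. It follows that
\[
\dH(\RR_{h\Delta}(t_i),\Psi^{iN}(\Sc))\le CK\Delta .
\]
By Proposition~\ref{prop:scalar} and Gronwall's inequality, replacing $W$ by $\co W_\Delta$ changes $\RR(t_i)$ by at most $C\Delta$. We may thus assume $W=\co W_\Delta$.

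Let $\RR'\subset\RR(t_i)$ be the set of end points of exact solutions from $\Sc$ whose control is constant on each time step and takes values in $W_\Delta$. The usual error estimate for the one-step method gives $\dH(\Psi^{iN}(\Sc),\co\RR')\le Ch^p$. It remains to find, for each $l\in S_{n-1}$, a point $y\in\RR'$ with
\[
\scal ly\ge\delta^*(l,\RR(t_i))-Ch^2 .
\]
For this we adapt the bounded variation argument of the linear theory \cite{DV,V}.

Let $P(s)=(l(s),c(s))$ be as in Proposition~\ref{prop:scalar} with $t=t_i$. By \eqref{eq:scalar}, $\dot P$ is bounded and Lipschitz, uniformly in $l$, $i$ and $W_\Delta$. Hence there is $M$ such that the first two derivatives of $\scal{P(\cdot)}{u}$ are bounded by $M$ for all $u\in W$. The maximum $\varphi(s)=\delta^*(P(s),W)$ of these functions is $M$-Lipschitz, and $\varphi(s)+Ms^2/2$ is convex. The total variation of $\dot\varphi$ is therefore at most $2M(1+t_f)$.

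On the $j$-th step interval $I_j$, with midpoint $s_j$, choose $u_j=(b_j,\lambda_j)\in W_\Delta$ maximizing $\scal{P(s_j)}{u}$. The function $d_j=\varphi-\scal{P(\cdot)}{u_j}$ is nonnegative and vanishes at $s_j$. If $V_j$ is the variation of $\dot\varphi$ on the interior of $I_j$, it follows that $|\dot d_j|\le V_j+Mh$ there. Thus
\[
\sum_j\int_{I_j}d_j\,ds\le h^2\sum_j(V_j+Mh)\le Ch^2 .
\]
Apply this control, starting from a supporting point of $\Sc$ in direction $l(0)$. By \eqref{eq:scalar} and \eqref{eq:z}, the difference $e=c-z$ satisfies $e(0)=0$ and $\dot e=\lambda_je+d_j$ on $I_j$. Gronwall's inequality gives $e(t_i)\le Ch^2$.
\end{proof}

\subsection{Error estimate of the minimum time function}

The interpolation argument of \cite[Section~3.3]{BL} now carries over.

\begin{corollary}\label{cor:T}
Consider \eqref{eq:sys}, with $\eta$ as in \eqref{eq:err}. Assume that $\RR(s)\subset\inter\RR(t)$ for $0\le s<t\le t_f$. Assume also that $T$ is finite on $\RR(t_f)+\eta B_1(0)$, with a nondecreasing modulus of continuity $\omega$ there. If all simplices in Algorithm~\ref{alg} have diameter at most $\Delta_\Gamma$, then on their union
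\[
|T-T_{h\Delta}|\le\omega(\Delta_\Gamma)+\omega\big(C(h^p+K\Delta)\big).
\]
\end{corollary}

\begin{proof}
Let $y\in Y_i$, $i\ge1$, be the supporting point for the direction $l$. There is $\bar y\in\partial\RR(t_i)$ with $\norm{y-\bar y}\le\eta$. Indeed, if $y\notin\inter\RR(t_i)$, take the nearest point of $\RR(t_i)$. Otherwise, \eqref{eq:err} gives $y+\eta l\notin\inter\RR(t_i)$, so the segment $[y,y+\eta l]$ meets the boundary.

Strict expansion implies $T(\bar y)=t_i$. Hence $|T(y)-t_i|\le\omega(\eta)$, and this is trivially true for $i=0$. All simplices lie in the convex set $\RR(t_f)+\eta B_1(0)$. For a point $x$ of a simplex, $T(x)$ thus differs from each of the assigned vertex values by at most $\omega(\Delta_\Gamma)+\omega(\eta)$. The same bound holds for their convex combination $T_{h\Delta}(x)$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Applications of the classification}

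\begin{example}
Let $F(x)=f_0(x)+[-1,1]f_1(x)$ on $\R^n$ have linear growth and preserve convexity. Then $F$ has the form \eqref{eq:normal} with $q=0$, and $W$ is a possibly degenerate segment. Otherwise $W-W$ would span a space containing a plane, and this plane would contain the kernel $\R(-x,1)$ of $(b,\lambda)\mapsto b+\lambda x$ for every $x$. That is impossible for $n\ge2$. After a shift of the origin, the system is therefore one of
\[
\dot x=Ax+a+ub,\qquad\dot x=Ax+a+u\lambda x,\qquad u\in[-1,1].
\]
Thus \eqref{eq:BL} represents the only nonlinear single-input type. Theorem~\ref{thm:conv} applies to it for every convex compact target. For the ball of radius $1/4$ used in \cite{BL}, the sets $\RR(t)$ are the balls of radius $e^t/4$ and $T(x)=\max\{0,\log(4\norm x)\}$. Corollary~\ref{cor:T} gives the error $O(\Delta_\Gamma+h^2+K\Delta)$ for Heun's method.
\end{example}

\begin{example}
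Consider the pendulum $F(x)=\{x_2\}\times(-\sin x_1+[-1,1])$. Inequality \eqref{eq:defect} with $l=e_2$ gives $\kappa(F)\ge2$. The choice $G(x)=\{x_2\}\times[-2,2]$ gives $\varepsilon(F)\le2$. Hence $\kappa(F)=\varepsilon(F)=2$, and the first inequality in \eqref{eq:stab} cannot be improved.
\end{example}

\begin{example}
Let $F(x)=\{f_0(x)+\sum_iu_if_i(x):u\in U\}$, with smooth vector fields and a convex compact set $U$ with nonempty interior. If $F$ preserves convexity, Lemma~\ref{lem:flat} shows that the controlled fields are tangent to each affine space $x+L(x)$. Hence $[f_i,f_j](x)\in L(x)$ for $i,j\ge1$. This conclusion does not depend on coordinates. In particular, Brockett's integrator
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2-x_2u_1
\]
does not preserve convexity in any smooth local coordinates.
\end{example}

\subsection{Sharpness of the assumptions}

The restriction $n\ge2$ is needed for the classification, since condition (c) of Theorem~\ref{thm:crit} is void for $n=1$. The next examples concern the domain and the dimension of the velocity sets.

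\begin{example}
Let $\Omega\ne\R^n$. There is a nonconstant affine function $\rho$ that is positive on $\Omega$. The map $F(x)=\rho(x)B_1(0)$ preserves convexity. It is not of the form \eqref{eq:normal}, because its width $w(\cdot,l)$ is not constant on the hyperplanes orthogonal to a generic $l$. Thus $\R^n$ is the only open convex domain on which the classification of Theorem~\ref{thm:global} holds.

On proper subdomains, it may also be insufficient to propagate vertices. Take $F(x)=\{0\}\times(1-x_1^2)[-1,1]$ on the strip $|x_1|<1$, and $\Sc=[-\frac12,\frac12]\times\{0\}$. This map preserves convexity, and
\[
\RR(t,\Sc)=\{x:|x_1|\le\tfrac12,\ |x_2|\le t(1-x_1^2)\}.
\]
The convex hull of the sets reachable from the two vertices of $\Sc$ is only the rectangle $|x_1|\le\frac12$, $|x_2|\le\frac34t$.
\end{example}

\begin{example}\label{ex:exotic}
Let $\Omega$ be the open unit ball of $\R^n$, $n\ge2$. Let $B'=B_1(0)\cap e_1^\perp$ and $0\le\theta<\frac1{64}$, and put
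\[
F(x)=\tfrac12x_1^3\,e_1+(1-\norm x^2)\big(B'+\theta B_1(0)\big).
\]
The velocity sets have dimension $n-1$ if $\theta=0$, and dimension $n$ otherwise.

Write $l=(l_1,l')$, and let $\xi=(\xi_1,\xi')$ be a unit vector orthogonal to $l$. Then $|l_1\xi_1^2|=|\scal{l'}{\xi'}|\,|\xi_1|\le\frac12\norm{l'}$. The second derivative of $H(\cdot,l)$ in direction $\xi$ is therefore
\[
3x_1l_1\xi_1^2-2(\norm{l'}+\theta\norm l)\le0 .
\]
By Theorem~\ref{thm:crit}, $F$ preserves convexity.

However, $F$ has no representation \eqref{eq:local}, with any number of controls. If it had one, we could join two points of $\mathcal K$ lying over $x=\pm\frac12e_1$. Along this segment, the first component of the velocity would be a polynomial of degree at most two in $x_1$. It would differ from $\frac12x_1^3$ by at most $\theta$ on $[-\frac12,\frac12]$. By Chebyshev's theorem, the smallest possible deviation is $\frac1{64}$. Hence the bound $n-2$ in Theorem~\ref{thm:local} is sharp.
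\end{example}

\section{Conclusions}\label{sec:concl}

For autonomous systems with continuous, convex and compact velocity sets, convexity of the reachable sets of all convex targets is equivalent to a concavity condition on hyperplanes. On $\R^n$, $n\ge2$, and under linear growth, this condition admits only linear dynamics together with a controlled dilation. These are exactly the systems of linear growth whose reachable sets can be approximated by convex sets for every convex target, and the supporting point algorithm with Heun's method attains order two in time on all of them.

On proper subdomains the class is larger. It is still projectively linear when at least two directions are unactuated, but not in general, as Example~\ref{ex:exotic} shows. Normal forms for the remaining local cases, higher-order methods on proper subdomains, and a characterization of convexity for a single prescribed target are not obtained here.

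\end{document}
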